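# Quantifiers Restore Refutation-Based Interpolation in Orthologic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthologic admits neither quantifier elimination nor refutation-based interpolation. We show that the first failure repairs the second: in quantified orthologic, every inconsistent pair of finite sets of axioms has an interpolant. For a quantifier-free pair of size $n$, an interpolant of size $O(n^2)$ can be written down without proof search, and another has quantifier rank $O(n)$. Both bounds are optimal in the worst case. An infinite sequence of definable binary connectives suffices to interpolate all quantifier-free pairs, but no finite set of definable connectives does. Two stronger properties, Maehara interpolation and uniform refutation-based interpolation, fail even with quantifiers.

## 1 Introduction

Model checkers usually obtain interpolants from refutations [14]. Given jointly inconsistent constraints $A$ and $B$, they look for a consequence of $A$ that mentions only shared variables and still contradicts $B$. Orthologic, the logic of ortholattices, is attractive for such reasoning because inconsistency of a set of axioms is decidable in polynomial time [9].

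Guilloud, Gambhir and Kunčak [8] gave an efficient interpolation algorithm for valid inequalities of orthologic. They also introduced quantified orthologic (QOL) and proved two negative results. First, the formula
$$\lceil y\rceil=\exists x.\ \neg x\land(y\lor x)$$
has no quantifier-free equivalent. Second, the inconsistent pair of axioms
$$A:\ 1\le(z\lor\neg y)\land(\neg z\lor\neg y),\qquad B:\ 1\le(x\land y)\lor(\neg x\land y)$$
has no quantifier-free refutation-based interpolant.

Our starting point is that the first counterexample solves the second. Instantiating the quantifier with $z$ and with $\neg z$ shows that $A$ proves $\lceil\neg y\rceil=1$. On the other side, $B$ proves $y=1$, and hence $\lceil\neg y\rceil=0$. We therefore ask whether quantifiers always supply the missing interpolants, and at what cost.

In classical logic one simply takes $\exists\vec z.A$, where $\vec z$ lists the private variables of $A$. In orthologic the axiom $s\le t$ is stronger than $1\le\neg s\lor t$, and the deduction theorem fails. We will see that interpolants always exist, but that they cannot always have linear size.

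**Contributions.**

1. We prove that QOL has refutation-based interpolation in a strong form: some formula over the shared variables equals $1$ under $A$ and $0$ under $B$ (Theorem 1).
2. For quantifier-free pairs of size $n$, we give an explicit interpolant of size $O(n^2)$. It depends on $B$ only through its size and the shared variables (Theorem 2). We prove a matching lower bound, which holds even with sharing of subformulas (Theorem 4).
3. For the same pairs, the worst-case quantifier rank required is $\Theta(n)$ (Theorems 1 and 5). An infinite sequence of definable binary connectives suffices (Theorem 3), whereas no finite set of definable connectives does. Consequently, no such finite set yields quantifier elimination (Corollary 1). This strengthens both negative results of [8].
4. We show that the result extends neither to arbitrary conclusions nor to uniform interpolants (Theorem 6).

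**Preliminaries.** An *ortholattice* is a bounded lattice with an order-reversing involution $\neg$ such that $a\land\neg a=0$. It is *nontrivial* if $0\ne1$. Formulas are built from variables, $0,1,\land,\lor,\neg$ and the quantifiers $\forall,\exists$, which are written $\bigwedge,\bigvee$ in [8]. In a complete ortholattice with an assignment $\sigma$, the value $[\![\forall x.\phi]\!]_\sigma$ is the meet of $[\![\phi]\!]_{\sigma[x:=a]}$ over all elements $a$. Dually, $\exists$ denotes the join.

*Size* counts the nodes of syntax trees. *Depth* is the largest number of symbols $\land,\lor,\forall,\exists$ on a branch, and *rank* is the largest number of quantifiers on a branch. We write $\mathrm{FV}$ for free variables. Substitution avoids capture.

## 2 Quantified Orthologic with Axioms

We use the calculus of [8]. A *sequent* is a set of at most two annotated formulas $\phi^L$ or $\phi^R$. The letters $\Gamma,\Delta$ denote sets of at most one annotated formula. The initial sequents are $\{\phi^L,\phi^R\}$, $\{0^L\}$ and $\{1^R\}$. The rules are those below and their duals, obtained by exchanging $L$ with $R$, $\land$ with $\lor$, and $\forall$ with $\exists$.

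| Rule | Premises | Conclusion |
|---|---|---|
| Cut | $\Gamma,\phi^R$ and $\phi^L,\Delta$ | $\Gamma,\Delta$ |
| Weaken | $\Gamma$ | $\Gamma,\Delta$ |
| LeftAnd | $\Gamma,\phi^L$ or $\Gamma,\psi^L$ | $\Gamma,(\phi\land\psi)^L$ |
| RightAnd | $\Gamma,\phi^R$ and $\Gamma,\psi^R$ | $\Gamma,(\phi\land\psi)^R$ |
| LeftNot | $\Gamma,\phi^R$ | $\Gamma,(\neg\phi)^L$ |
| LeftForall | $\Gamma,\phi[x:=\gamma]^L$ | $\Gamma,(\forall x.\phi)^L$ |
| RightForall | $\Gamma,\phi[x:=x']^R$ | $\Gamma,(\forall x.\phi)^R$ |

We write $\phi\le\psi$ for the sequent $\phi^L,\psi^R$. Every sequent is interderivable with such an *inequality*. For a set $\Sigma$ of inequalities, $\Sigma\vdash\phi\le\psi$ means that there is a derivation with the members of $\Sigma$ as additional leaves. An eigenvariable $x'$ must not be free in $\Sigma$ or in the conclusion of its rule. A derivation is *propositional* if it contains no quantifiers. The set $\Sigma$ is *inconsistent* if $\Sigma\vdash1\le0$.

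We freely use that formulas form an ortholattice modulo provable equivalence from $\Sigma$. The soundness proof of [8] applies with axioms, since eigenvariables are not free in them. Thus a set satisfied in a nontrivial complete ortholattice is consistent. We do not use completeness of QOL.

**Definition 1 (Interpolants and Separators).** Let $A,B$ be finite sets of inequalities, and let $Y=\mathrm{FV}(A)\cap\mathrm{FV}(B)$.

- A *(refutation-based) interpolant* is a finite set $\mathcal I$ of inequalities with free variables in $Y$, each derivable from $A$, such that $\mathcal I\cup B$ is inconsistent.
- A *separator* is a formula $I$ with free variables in $Y$ such that $A\vdash1\le I$ and $B\vdash I\le0$.

A separator $I$ gives the interpolant $\{1\le I\}$. In [8], each of $A$, $B$ and $\mathcal I$ is a single sequent. The interpolants we construct are single sequents, and our lower bounds apply to sets.

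### 2.1 Short Refutations

The next lemma is essentially the subformula property of [9]. We include a proof using orthoframes [6].

**Lemma 1.** *If a quantifier-free set $\Sigma$ of size $n$ is inconsistent, then $1\le0$ has a propositional derivation from $\Sigma$ of height at most $3n^2$ that uses only the variables of $\Sigma$.*

*Proof.* Let $X$ consist of $\emptyset$ and the annotated subformulas of $\Sigma$. Write $\Gamma\perp\Delta$ if $\Gamma,\Delta$ is derivable from $\Sigma$ using only these subformulas. This relation is symmetric, and $\Gamma\perp\Gamma$ implies $\Gamma\in X^\perp$ by Weaken. Hence the sets $U=U^{\perp\perp}$ form a finite ortholattice, which is nontrivial unless $\emptyset\perp\emptyset$.

Put $R(\phi)=\{\phi^R\}^\perp$ and $L(\phi)=\{\phi^L\}^\perp$. Initial sequents and Cut give $R(\phi)=L(\phi)^\perp$. The logical rules, inverted where necessary by Cut, give
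$$R(\phi\land\psi)=R(\phi)\cap R(\psi),\qquad L(\phi\lor\psi)=L(\phi)\cap L(\psi),$$
$$R(\neg\phi)=L(\phi),\qquad R(1)=L(0)=X$$
for subformulas of $\Sigma$. So the assignment $x\mapsto R(x)$ gives each subformula $\phi$ the value $R(\phi)$. It satisfies $\Sigma$ by Cut, and soundness forces $\emptyset\perp\emptyset$.

There are at most $2n^2+n+1$ sequents over $X$, so the empty sequent has a derivation of height at most $2n^2+n$. Two weakenings finish the proof, as $n\ge2$. ∎

### 2.2 Graded Orders

Our interpolation proofs share one induction on derivations.

**Definition 2.** A *graded order* is a sequence ${\preceq_0}\supseteq{\preceq_1}\supseteq\cdots$ of transitive relations on formulas such that, for every $j$:

- $\vdash\phi\le\psi$ implies $\phi\preceq_j\psi$;
- $\phi\preceq_j\psi$ implies $\neg\psi\preceq_j\neg\phi$;
- $\phi\preceq_{j+1}\psi$ implies $\phi\land\chi\preceq_j\psi\land\chi$.

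**Lemma 2.** *Let $u\le v$ have a propositional derivation of height at most $h$ from $\Sigma$. If a graded order satisfies $s\preceq_{j+2h}t$ for every axiom $s\le t$ of $\Sigma$, then $u\preceq_jv$.*

*Proof.* Put $|\phi^R|=\phi$, $|\phi^L|=\neg\phi$ and $|\emptyset|=0$. Call a sequent *$l$-good* if $\neg|\Gamma|\preceq_l|\Delta|$ for every way of writing it as $\Gamma\cup\Delta$.

If one way of writing it satisfies the condition at level $l+1$, the sequent is $l$-good. Indeed, the condition is symmetric in $\Gamma,\Delta$ by contraposition. For one-element sequents, $\neg\alpha\preceq_l0$ implies $\neg\alpha\preceq_l\alpha$. Conversely, $\neg\alpha\preceq_{l+1}\alpha$ implies $\neg\alpha\preceq_l0$, by taking meets with $\neg\alpha$.

All leaves are $(j+2h)$-good. It therefore suffices to show that, if the premises of a rule are $(l+2)$-good, its conclusion as displayed satisfies the condition at level $l+1$. Cut is transitivity. Weaken and the one-premise logical rules replace $|\Delta|$ by a provably larger or equivalent formula. For RightAnd and LeftOr, put $\gamma=\neg|\Gamma|$. From $\gamma\preceq_{l+2}\alpha$ and $\gamma\preceq_{l+2}\beta$ we get
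$$\gamma\preceq_{l+1}\alpha\land\gamma\preceq_{l+1}\alpha\land\beta.\qquad∎$$

## 3 Refutation-Based Interpolation with Quantifiers

### 3.1 Existence

We prove a statement that covers every conclusion of the form $1\le\psi$.

**Theorem 1 (Interpolation for QOL).** *Let $A,B$ be finite sets of QOL inequalities with $A\cup B\vdash1\le\psi$. There is a formula $I$ such that*
$$A\vdash1\le I,\qquad B\vdash I\le\psi,\qquad\mathrm{FV}(I)\subseteq\mathrm{FV}(A)\cap(\mathrm{FV}(B)\cup\mathrm{FV}(\psi)).$$
*In particular, every inconsistent pair has a separator. If the pair is quantifier-free, it has a separator whose rank is at most the number of its non-shared variables.*

*Proof.* Write $\phi\preceq\chi$ if there is a chain $\phi=c_0,\dots,c_m=\chi$ in which each link $c_i\le c_{i+1}$ is derivable from $A$ alone or from $B$ alone. Taking every $\preceq_j$ equal to $\preceq$ gives a graded order.

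For this order, the induction of Lemma 2 extends to the quantifier rules. LeftForall and RightExists replace $|\Delta|$ by a provably larger formula. For RightForall and LeftExists, suppose that $\gamma\preceq\alpha$ and that $x$ is not free in $\gamma$, $A$ or $B$. Prefixing $\forall x$ to each member of the chain gives $\gamma\preceq\forall x.\gamma\preceq\forall x.\alpha$.

We thus have a chain $1=c_0,\dots,c_m=\psi$. We construct formulas $d_i$ with
$$A\vdash1\le d_i\qquad\text{and}\qquad B\vdash d_i\le c_i.$$
Let $d_0=1$. If $B\vdash c_i\le c_{i+1}$, let $d_{i+1}=d_i$. Otherwise $A\vdash c_i\le c_{i+1}$, and we let
$$d_{i+1}=c_{i+1}\lor(\neg c_i\land d_i).$$
Under $A$ this equals $c_{i+1}\lor\neg c_i=1$. Under $B$ it equals $c_{i+1}$.

Let $\vec x$ list the free variables of $d_m$ that are not free in $A$. Let $\vec z$ list its remaining free variables that are free in neither $B$ nor $\psi$. Put
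$$I=\exists\vec z.\,\forall\vec x.\,d_m.$$
RightForall and RightExists give $A\vdash1\le I$. LeftForall and LeftExists give $B\vdash I\le\psi$.

For a separator, take $\psi=0$. If the pair is quantifier-free, start from the derivation of Lemma 1. The construction of $d_m$ then introduces no quantifiers and no new variables, which gives the bound on the rank. ∎

### 3.2 Interpolants of Quadratic Size

Each Cut may double the length of the chain above. To obtain small interpolants, we quantify over the contexts in which an axiom can be used.

**Definition 3 (Tests).** A *test of length $k$* is a context
$$T(\cdot)=w_0\land(w_1\lor(w_2\land(\cdots(w_{2k-1}\lor(w_{2k}\land\cdot))\cdots))),$$
where the $w_i$ are arbitrary formulas. Taking fresh variables for the $w_i$, we define
$$s\Rightarrow_kt\ :=\ \forall w_0\dots\forall w_{2k}.\ \big(\neg T(s)\lor T(t)\big)\land\big(\neg T(\neg t)\lor T(\neg s)\big).$$

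For example, $\lceil y\rceil$ is equivalent to $\neg(1\Rightarrow_0\neg y)$.

Tests are monotone. If $T$ has length $k$, then up to provable equivalence $\chi\land T(\cdot)$ is a test of length $k$, while $T(\cdot)$, $T(\cdot\land\chi)$ and $T(\cdot\lor\chi)$ are tests of length $k+1$. In particular,
$$\vdash(s\Rightarrow_{k+1}t)\le(s\Rightarrow_kt),\tag{1}$$
$$\Sigma\vdash s\le t\quad\text{implies}\quad\Sigma\vdash1\le(s\Rightarrow_kt).\tag{2}$$

The following lemma takes the place of the deduction theorem.

**Lemma 3 (Discharging Axioms).** *Let $\Sigma$ and $E$ be finite, and let $u\le v$ have a propositional derivation of height at most $h$ from $\Sigma\cup E$. Let $e$ be a formula such that $\Sigma\vdash e\le(s\Rightarrow_{j+2h}t)$ for every axiom $s\le t$ of $E$. Then:*

*(a) $\Sigma\vdash(1\Rightarrow_0e)\le(u\Rightarrow_jv)$;*

*(b) if $u=1$ and $v=0$, then $\Sigma\vdash e\le0$.*

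*Proof.* Equalities and inequalities in this proof are meant provably from $\Sigma$. Write $\phi\sqsubseteq_l\psi$ if, for every test $T$ of length $l$,
$$e\land T(\psi)=0\quad\text{implies}\quad e\land T(\phi)=0.$$
Write $\phi\preceq_l\psi$ if $\phi\sqsubseteq_l\psi$ and $\neg\psi\sqsubseteq_l\neg\phi$. This is a graded order; the last condition of Definition 2 uses the tests $T(\cdot\land\chi)$ and $T(\cdot\lor\neg\chi)$. By monotonicity, the axioms of $\Sigma$ hold at every level.

Let $s\le t$ be in $E$, let $T$ have length $j+2h$, and suppose $e\land T(t)=0$. We instantiate $s\Rightarrow_{j+2h}t$ with the test $e\land T(\cdot)$, which contains $e$ itself:
$$e\ \le\ \neg(e\land T(s))\lor(e\land T(t))\ =\ \neg(e\land T(s)).$$
So $e\land T(s)$ lies below its own complement, and is $0$. This shows $s\sqsubseteq_{j+2h}t$. The second conjunct of Definition 3 gives $\neg t\sqsubseteq_{j+2h}\neg s$ in the same way. By Lemma 2, $u\preceq_jv$.

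For (b), apply $1\sqsubseteq_j0$ to the identity test.

For (a), let $T$ be the test of length $j$ whose parameters are fresh variables, and put $g=\neg T(v)\land T(u)$. The test $\neg T(v)\land T(\cdot)$ vanishes at $v$, so $e\land g=0$. Instantiating with $g$ gives
$$(1\Rightarrow_0e)\ \le\ \neg g\lor(g\land e)\ =\ \neg T(u)\lor T(v).$$
The second conjunct follows likewise from $\neg v\sqsubseteq_j\neg u$. We conclude by RightAnd and RightForall. ∎

**Theorem 2 (Explicit Interpolants).** *Let $A=\{s_i\le t_i:1\le i\le m\}$ and $B$ be a quantifier-free inconsistent pair of total size $n$. Let $\vec z$ list $\mathrm{FV}(A)\setminus\mathrm{FV}(B)$, and let $x_1,\dots,x_m$ be fresh. Then*
$$I=\exists\vec z.\,\forall x_1\dots\forall x_m.\ \Big(\bigvee_i(x_i\land s_i)\ \Rightarrow_{6n^2}\ \bigvee_i(x_i\land t_i)\Big)$$
*is a separator of size $O(n^2)$.*

*Proof.* Write $I=\exists\vec z.e$. The set $A$ proves that the first join is below the second. By (2), RightForall and RightExists, $A\vdash1\le I$.

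Instantiating $x_i$ with $1$ and the other $x_l$ with $0$ gives $\vdash e\le(s_i\Rightarrow_{6n^2}t_i)$. By Lemma 1, we may apply Lemma 3(b) with $\Sigma=B$, $E=A$, $j=0$ and $h=3n^2$. Thus $B\vdash e\le0$, and LeftExists gives $B\vdash I\le0$.

Finally, $s\Rightarrow_kt$ consists of two copies each of $s$ and $t$, and $O(k+1)$ further nodes. ∎

### 3.3 Interpolants from Binary Connectives

Quantification over the private variables can be avoided, at the price of losing our bound on the size.

**Theorem 3.** *Every quantifier-free inconsistent pair has an interpolant $\{1\le I\}$ in which $I$ is built from the shared variables using only $0,1,\land,\lor,\neg$ and the connectives $\Rightarrow_k$.*

*Proof.* We use the amalgamation theorem of Bruns and Harding [2]: two ortholattices with a common subalgebra embed in a third by embeddings that agree on that subalgebra.

Let $E$ be the least set of quantifier-free inequalities over the shared variables that contains every such inequality propositionally derivable from $A\cup E$ or from $B\cup E$. Form the ortholattice of quantifier-free formulas over $\mathrm{FV}(A)$ modulo $A\cup E$, and the corresponding one for $B$. The shared variables generate the same subalgebra in both, ordered by $E$. An amalgam satisfies $A\cup B$, so it is trivial by Lemma 1. Hence $1\le0$ belongs to $E$.

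There is therefore a list $u_1\le v_1,\dots,u_m\le v_m$ in $E$, ending with $1\le0$, whose $i$-th member is propositionally derivable from the earlier ones together with some $\Sigma_i\in\{A,B\}$. Let $h$ bound the heights of these derivations. Put
$$f_i=(u_i\Rightarrow_{2h(m-i)}v_i),\qquad e_i=1\land f_1\land\dots\land f_{i-1},\qquad\kappa_i=\neg(1\Rightarrow_0e_i)\lor f_i.$$
By (1) and Lemma 3(a), $\Sigma_i\vdash1\le\kappa_i$. Let $I$ be the conjunction of those $\kappa_i$ with $\Sigma_i=A$. Then $A\vdash1\le I$.

From $B\cup\{1\le I\}$ we derive $\kappa_i=1$ for all $i$. If $e_i=1$, then $(1\Rightarrow_0e_i)=1$ by (2), and so $f_i=1$. By induction, $f_m=1$. But $f_m$ is $1\Rightarrow_00$, which is equivalent to $0$. ∎

## 4 Optimality of the Size and Rank Bounds

We construct ortholattices in which a difference between two elements must be carried along a long path before it can be detected.

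### 4.1 Ortholattices from Graph Coverings

Let $Q$ be a poset that becomes a complete lattice when new bounds $0,1$ are added. Let $\mathcal O(Q)$ consist of $0$, $1$, $Q$ and an order-reversed copy $\neg Q$, with no comparabilities between $Q$ and $\neg Q$. This is a nontrivial complete ortholattice.

A *cell* of a graph is a vertex or an edge, viewed as a set of one or two vertices. Let $H_0\to G$ be a covering of simple graphs, that is, a surjective homomorphism that is bijective on the neighbours of each vertex. Declare some edges of $H_0$ to be *marked*. Let $H$ consist of two disjoint copies of $H_0$ with the same marks, called *sheets* 1 and 2.

A *lift* of a cell of $G$ is a cell of $H$ mapped onto it. When a vertex lies on an edge, incidence gives a bijection between their lifts. We call it, and its inverse, *transport*. Define
$$Q=\{(c,S):c\text{ a cell of }G,\ S\text{ a set of lifts of }c\text{ containing no marked edge}\}.$$
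Let $(c,S)\le(c',S')$ if $c\subseteq c'$ and the transport of $S$ to $c'$ is contained in $S'$. After adding bounds, every nonempty family $(c_i,S_i)$ has a meet and a join.

- **Meet.** If $c=\bigcap c_i$ is nonempty, transport all $S_i$ to $c$ and intersect them. Otherwise the meet is $0$.
- **Join.** If $c=\bigcup c_i$ is a cell, transport all $S_i$ to $c$ and take their union $S$. The join is $(c,S)$ if $S$ contains no marked edge. In all other cases it is $1$.

So $\mathcal O(Q)$ is defined. For a set $D$ of cells of $H$, write $a\approx_Da'$ if $a=a'$, or if $a,a'$ are $(c,S),(c,S')$ or $\neg(c,S),\neg(c,S')$, where $S$ and $S'$ agree outside $D$. Let $D^+$ be the set of cells that contain, or are contained in, a member of $D$.

**Lemma 4 (Locality).** *Suppose that $D^+$ contains no marked edge. If $a_i\approx_Da_i'$ for all $i$, then $\bigvee a_i\approx_{D^+}\bigvee a_i'$ and $\bigwedge a_i\approx_{D^+}\bigwedge a_i'$.*

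*Proof.* Negation preserves these relations, so we treat joins. Discard zeros. If the family is empty, contains $1$, or meets both $Q$ and $\neg Q$, the two joins are equal.

Otherwise they are computed by one of the two rules above, with the same set $c$. If $c$ is not a cell, they are equal. If it is, the transported sets agree outside $D^+$, and so do their unions and intersections. In particular, one union contains a marked edge exactly when the other does. ∎

**Lemma 5.** *Let $D$ lie in sheet 1, and let the values of $\sigma'$ be fixed by the exchange of the sheets. Suppose $[\![\phi]\!]_\sigma\approx_D[\![\phi]\!]_{\sigma'}$ and $[\![\psi]\!]_\sigma\approx_D[\![\psi]\!]_{\sigma'}$. If $\sigma$ satisfies $\phi\le\psi$, then so does $\sigma'$.*

*Proof.* The exchange is an automorphism, so it fixes the value of every formula under $\sigma'$. Let $\mu$ overwrite the sheet-1 part of each set $S$ with a copy of its sheet-2 part. This defines a monotone map on $\mathcal O(Q)$ that identifies $\approx_D$-related elements and fixes all exchange-invariant ones. Hence
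$$[\![\phi]\!]_{\sigma'}=\mu[\![\phi]\!]_\sigma\le\mu[\![\psi]\!]_\sigma=[\![\psi]\!]_{\sigma'}.\qquad∎$$

Our examples use two formulas:
$$W_m(x)=(\cdots((x\lor p_1)\land q_1)\cdots\lor p_m)\land q_m,\qquad\nu(y)=(z\lor\neg y)\land(\neg z\lor\neg y).$$
To *assign $W_m$ along a walk* $a_0,\dots,a_m$ in $G$ is to set $p_i=(\{a_{i-1},a_i\},\emptyset)$ and $q_i=(a_i,\text{all lifts of }a_i)$. If no edge of the walk has a marked lift, then $W_m$ transports $(a_0,S)$ along the walk.

The formula $\nu$ comes from the counterexample of [8]. Provably, $\nu(1)=0$. In $\mathcal O(Q)$, we have $\nu(y)=1$ whenever $y$ and $z$ are elements of $Q$ with disjoint cells.

In the rest of this section, $B=\{y_1\le y_2\}$.

### 4.2 No Subquadratic Interpolants

Put $f=W_3$, and let $f^i$ be its $i$-fold iterate, with the same six parameters throughout. For $n\ge1$, let $A_n$ consist of the following axioms, of total size $O(n)$:
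$$u\le v\lor y_1,\qquad u\le f^n(u),\qquad1\le u\lor t,$$
$$y_2\le v,\qquad f^{n+1}(v)\le v,\qquad1\le\nu(f(v)\lor t).$$

**Theorem 4.** *The pair $(A_n,B)$ is inconsistent, and each of its interpolants contains a formula of depth greater than $6n^2$.*

*Proof.* The pair proves $u\le v$. Since $f$ is monotone and $n^2=1+(n-1)(n+1)$, it proves
$$u\le f^{n^2}(u)\le f^{n^2}(v)\le f(v).$$
Hence $f(v)\lor t=1$, and $1\le\nu(1)=0$.

Let $G$ be a triangle $a_0,a_1,a_2$ with a pendant edge $\{a_0,b\}$. Let $H_0$ be the path on $\mathbb Z$, with $i$ lying over $a_{i\bmod3}$, together with a pendant edge at each multiple of $3$. Mark only the pendant edge at $0$.

For $N\subseteq\mathbb Z$, let $[N]$ be the element $(a_0,\{3i:i\in N\})$, with the lifts taken in sheet 1. Assign $f$ along the walk $a_0,a_2,a_1,a_0$. Then $f([N])=[N-1]$, where $N-1=\{i-1:i\in N\}$. Put
$$U=\{in:i\ge0\},\qquad V=\mathbb Z\setminus\{1+i(n+1):i\ge0\}.$$
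The least element of $U\setminus V$ is $n^2$. Complete the assignment $\sigma$ by
$$u=[U],\quad v=[V],\quad y_1=[U\setminus V],\quad y_2=[\emptyset],\quad t=(\{a_0,b\},\emptyset),\quad z=(a_1,\emptyset).$$
It satisfies $A_n$, because $U\subseteq U-n$, $V-(n+1)\subseteq V$, $0\in U$ and $0\notin V-1$. Let $\sigma'$ send every variable to $[\emptyset]$. It satisfies $B$ and is exchange-invariant.

Let $D_0$ consist of the vertices $3i$ of sheet 1 with $i\ge n^2$, and let $D_{d+1}=D_d^+$. Reaching the marked edge from $D_0$ takes $6n^2+1$ incidences. So $D_d$ contains no marked edge for $d\le6n^2$.

We claim that if $\phi$ has depth at most $d\le6n^2$, and two assignments are $\approx_{D_0}$-related on its free variables, then its two values are $\approx_{D_d}$-related. This follows from Lemma 4 by induction on $\phi$. At a quantifier, we pair the instances that give the bound variable the same value.

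The claim applies to $\sigma$ and $\sigma'$ on the shared variables $y_1,y_2$. Suppose that all formulas of an interpolant $\mathcal I$ have depth at most $6n^2$. By soundness $\sigma$ satisfies $\mathcal I$, and by Lemma 5 so does $\sigma'$. Then $\mathcal I\cup B$ is consistent, a contradiction. ∎

Sharing subformulas does not reduce depth, so the lower bound also holds for circuits.

### 4.3 No Finite Set of Connectives Suffices

A formula $\theta$ with free variables $x_1,\dots,x_l$ defines the connective $(\phi_1,\dots,\phi_l)\mapsto\theta[\vec x:=\vec\phi]$. Let $\mathcal F_r$ be the closure of the variables under all connectives defined by formulas of rank at most $r$. It contains every formula of rank at most $r$. For $r\ge1$, it also contains formulas of arbitrarily large rank.

For $n\ge1$, put $g_n(x)=W_n(x)\lor p_{n+1}$. Let $A_n'$ consist of the single axiom
$$1\le g_n(y_1)\land\nu(g_n(y_2)),$$
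which has size $O(n)$.

**Theorem 5.** *The pair $(A_n',B)$ is inconsistent. If $2r<n$, it has no interpolant whose formulas all lie in $\mathcal F_r$. In particular, each interpolant contains a formula of rank at least $n/2$.*

*Proof.* By monotonicity the pair proves $g_n(y_2)=1$, and hence $1\le\nu(1)=0$.

Let $G=H_0$ have layers $0,\dots,n+1$ of two vertices each, with all edges between consecutive layers. Mark the edges between layers $n$ and $n+1$. Choose a vertex $a_i$ in each layer $i$. Let $\sigma$ assign $W_n$ along $a_0,\dots,a_n$, and set
$$p_{n+1}=(\{a_n,a_{n+1}\},\emptyset),\qquad y_1=(a_0,\{\text{its lift in sheet 1}\}),\qquad y_2=z=(a_0,\emptyset).$$
Then $g_n(y_1)=1$ and $g_n(y_2)=p_{n+1}$, so $\sigma$ satisfies $A_n'$. Let $\sigma'$ send every variable to $(a_0,\emptyset)$.

For $1\le m\le n$, let $D_m$ be the set of cells of sheet 1 whose vertices all lie in layers below $m$. The cells of $D_m^+\setminus D_m$ are edges between layers $m-1$ and $m$, so $D_m^+$ contains no marked edge.

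An element *avoids* layer $m$ if it is $0$ or $1$, or if its cell has no vertex in that layer. These are exactly the elements fixed by the automorphism that swaps the two vertices of layer $m$. Hence, if the values of the free variables of a formula avoid a layer, so does the value of the formula.

*Claim.* Let $\phi$ have rank at most $k$, and let $J\subseteq\{1,\dots,n\}$ have more than $2k$ elements. Suppose that, on the free variables of $\phi$, two assignments are $\approx_{D_1}$-related and avoid all layers in $J$. Then the two values of $\phi$ are $\approx_{D_m}$-related, where $m=\max J$.

We argue by induction on $\phi$. Variables, constants and negation are immediate. In the other cases, the two values are joins or meets of families whose corresponding members are $\approx_{D_m}$-related:

- For $\land$ and $\lor$, this is the induction hypothesis with the same $J$.
- For a quantifier, give the bound variable the same value $a$ on both sides. The element $a$ avoids all but at most two layers. Remove these from $J$ to obtain $J_a$, which has more than $2(k-1)$ elements. The induction hypothesis applies to $J_a$, and $D_{\max J_a}\subseteq D_m$.

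By Lemma 4, the two values are $\approx_{D_m^+}$-related. Both avoid layer $m$, so they are $\approx_{D_m}$-related. This proves the claim.

Let $\sim$ be the restriction of $\approx_{D_1}$ to the elements that avoid all of the layers $1,\dots,n$. On these elements, $\approx_{D_n}$ coincides with $\approx_{D_1}$. The claim with $J=\{1,\dots,n\}$ therefore shows that every connective of rank at most $r$ preserves $\sim$. By composition, so does every formula in $\mathcal F_r$.

We have $\sigma(y_i)\sim\sigma'(y_i)$ for $i=1,2$. By soundness and Lemma 5, $\sigma'$ would satisfy any interpolant with formulas in $\mathcal F_r$. Since $\sigma'$ also satisfies $B$, there is no such interpolant. ∎

**Corollary 1.** *For every finite set of QOL-definable connectives, there are a quantifier-free inconsistent pair of single sequents with no interpolant built from these connectives, and a QOL formula with two free variables that is not equivalent to any formula built from them.*

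*Proof.* The formulas built from the set lie in some $\mathcal F_r$. Take $(A_n',B)$ with $n>2r$, and a separator $I$ from Theorem 1. If $I$ had an equivalent in $\mathcal F_r$, substituting $0$ for any additional free variables would give an interpolant in $\mathcal F_r$. ∎

## 5 Failure of Maehara and Uniform Interpolation

Theorem 1 suggests two strengthenings. *Maehara interpolation* allows any inequality as the conclusion. *Uniform* refutation-based interpolation asks for one interpolant that works for every $B$ with given shared variables. A single set of axioms refutes both:
$$A^*=\{\ y_3\le(y_1\lor z_1)\land(y_1\lor z_2),\quad(y_2\lor z_1)\land(y_2\lor z_2)\le y_2\ \}.$$
By monotonicity, $A^*\cup\{y_1\le y_2\}\vdash y_3\le y_2$. Hence $A^*$ is inconsistent with each of the sets
$$B_n=\{\ y_1\le y_2,\quad1\le g_n(y_3)\land\nu(g_n(y_2))\ \}.$$

**Theorem 6.** *Let $\mathcal I$ be a finite set of QOL inequalities derivable from $A^*$, with free variables among $y_1,y_2,y_3$. Then:*

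*(a) $\mathcal I\cup\{y_1\le y_2\}\nvdash y_3\le y_2$;*

*(b) $\mathcal I\cup B_n$ is consistent for all sufficiently large $n$.*

*Proof.* Let $C$ be the poset of cells of a finite graph. Let $R$ be a finite poset, possibly empty, that becomes a lattice when bounds are added. For a finite lattice $P$ with bounds $\bot,\top$, put
$$\mathcal O_P=\mathcal O\big((C\times P)\sqcup R\big),$$
where $\sqcup$ is the disjoint union of posets. A homomorphism $h:P\to P'$ of bounded lattices induces a monotone map $\hat h:\mathcal O_P\to\mathcal O_{P'}$. This map reflects the order if $h$ is injective.

*Claim.* For every QOL formula $\phi$, we have $\hat h[\![\phi]\!]_\sigma=[\![\phi]\!]_{\hat h\circ\sigma}$.

The *shape* of an element is the result of erasing its $P$-component, if it has one. Fix the shapes of the free variables of $\phi$. We show by induction that they determine the shape of its value, and that the $P$-component of the value, if any, is given by a bounded-lattice term in their $P$-components. Neither the shape nor the term depends on $P$. This implies the claim.

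The shape of a join is determined by the shapes of its members. If that shape is in $C$, the $P$-component is the join of the components of the nonzero members. If it is in $\neg C$, it is their meet. Meets are dual, and negation leaves the component unchanged. This settles the connectives.

At a quantifier, group the values of the bound variable by their finitely many shapes. Within a group, the component of the body, if any, is a term $t(\vec p,x)$, where $x$ is absent or ranges over all of $P$. Lattice terms are monotone, so the join over the group is $t(\vec p,\top)$ and the meet is $t(\vec p,\bot)$. This proves the claim.

Now let $P=M_3$, the five-element lattice with atoms $\alpha,\beta,\gamma$. For a vertex $a_0$, the assignment
$$y_1=(a_0,\alpha),\quad y_2=(a_0,\bot),\quad y_3=(a_0,\top),\quad z_1=(a_0,\beta),\quad z_2=(a_0,\gamma)$$
satisfies $A^*$, and hence $\mathcal I$. Apply the claim first to the inclusion of the chain $\{\bot,\alpha,\top\}$ in $M_3$. Then apply it to the map from this chain onto $\mathbf2=\{\bot,\top\}$ that sends $\alpha$ to $\bot$. We find that $\mathcal I$ holds in $\mathcal O_{\mathbf2}$ at the triple
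$$\vec b:\qquad y_1=y_2=(a_0,\bot),\quad y_3=(a_0,\top).$$
This proves (a).

For (b), let the graph be the path $a_0,\dots,a_{n+1}$. Let $R$ be a copy of $C\times\mathbf2$ with the maximal element $(\{a_n,a_{n+1}\},\top)$ removed. Let $\vec b'$ be the copy of $\vec b$ in $R$. Extend $\vec b'$, inside $R$, by
$$p_i=(\{a_{i-1},a_i\},\bot),\qquad q_i=(a_i,\top),\qquad z=(a_0,\bot).$$
Then $g_n(y_3)=1$ and $g_n(y_2)=p_{n+1}$, so this assignment satisfies $B_n$.

It remains to show that $\mathcal I$ holds at $\vec b'$ for large $n$. Joins and meets of definable sets are first-order definable. Moreover, a quantifier over $\mathcal O(Q)$ splits into the four cases $0,1,Q,\neg Q$. So the truth of $\mathcal I$ at a triple from $Q$ is expressed by a first-order formula over $(Q,\le)$ that does not depend on $Q$.

By Gaifman's locality theorem [5], there is a radius $\rho$ such that this formula cannot distinguish two tuples of the same poset that have isomorphic $\rho$-neighbourhoods. Distance is measured in the comparability graph. For $n>\rho$, the neighbourhoods of $\vec b$ and $\vec b'$ do not reach the last edge of the path, so they are isomorphic. Hence $\mathcal I\cup B_n$ has a nontrivial finite model. ∎

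## 6 Further Related Work

The closest work is [8], whose two negative results prompted our question. Amalgamation for ortholattices is due to Bruns and Harding [2], and superamalgamation to Miyazaki [15]. Amalgamation yields interpolants that are classical Boolean combinations of equations [1]. Such combinations are not sequents of orthologic, and Theorem 3 shows how to internalize enough of them. The exchange of shared facts in its proof is familiar from interpolation for the theory of equality.

For a variety, quantifier-free Maehara interpolation is equivalent to amalgamation together with congruence extension; see [7, Theorem 2.14]. Theorem 6(a) shows that the usual failure of congruence extension in $M_3$ survives the addition of quantifiers. Interpolation restricted to inconsistent pairs was studied by Maksimova under the name weak interpolation [13].

The recursion defining $d_i$ in Theorem 1 adapts the standard argument that congruences of subtractive algebras permute at a constant [10, 17]. Tests are the lattice translations that underlie Dilworth's description of congruences [4]. Lemma 3(b) is a local inconsistency lemma in the spirit of [16, 11]. The lattices of Sections 4 and 5 are variations on Day's doubling construction [3], and the rank argument follows the pattern of Ehrenfeucht–Fraïssé games [12]. We know of no earlier result on the existence or size of quantified refutation-based interpolants in orthologic.

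## 7 Conclusion

The operations that obstruct quantifier elimination in orthologic are enough to restore refutation-based interpolation. For quantifier-free pairs of size $n$, the worst-case cost is $\Theta(n^2)$ in size and $\Theta(n)$ in rank, and no finite set of definable connectives can replace the quantifiers. Our two upper bounds are attained by different interpolants, and we leave open whether a single interpolant can attain both.
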